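# Tests of Dimensionality in Sliced Inverse Regression When Some Directions Are Weak

Claude

*Autonomous unpublished manuscript*

Chi-squared tests for the dimension of a sliced inverse regression are derived with every direction held well above the noise, and they are expected to be conservative when a direction is weak. We ask whether they are. The Wald tests of Schott (1994) based on slice means and on slice covariance matrices are not. With one strong and one weak direction, their limiting type I error can be arbitrarily close to 1, given enough multivariate *t* predictors in the first case and enough slices in the second. Minimum chi-squared tests based on the means, the covariance matrices, or both are asymptotically conservative at whatever rates the directions fade. This is proved for elliptically symmetric predictors with bounded moments of some order above four, when the limiting regression has a positive predictor density and no direction hidden from the moments used. The proof rests on an exact inequality for a normal vector with identity covariance. If its mean has a given symmetry in an unknown orientation, then its squared distance from the set of all such means is stochastically at most chi-squared, with the codimension as degrees of freedom.

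KEY WORDS: Elliptically symmetric distribution; Minimal submanifold; Minimum chi-squared; Stochastic ordering; Weak identification.

## 1. INTRODUCTION

This article concerns the regression model

$$y=f(\beta_1'x,\ldots,\beta_k'x,\varepsilon),\tag{1}$$

in which $x$ has $p$ components, $\varepsilon$ is independent of $x$, and $f$, the $\beta$'s, and $k$ are unknown. Li (1991) estimated the $\beta$'s from the means of $x$ within slices of $y$ and gave a test for $k$ when $x$ is normal. Schott (1994) allowed $x$ to be elliptically symmetric and built Wald tests from the slice means, the slice covariance matrices, and the two together. Later tests include those of Bura and Cook (2001), Cook and Ni (2005), Cook and Forzani (2009), Ye and Yang (2010), and Nordhausen, Oja, and Tyler (2022).

The null distributions of these tests are limits taken with the regression fixed. In the samples for which a test is needed, however, some direction is usually comparable to the noise. Schott simulated such a case, found significance levels far below the nominal one, and regarded this as the behavior to be expected. Our purpose is to decide whether a weak direction must make a test of dimensionality conservative.

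For the rank of a rectangular normal matrix with Kronecker covariance, the answer is yes. The likelihood ratio statistic is then bounded by its strong-signal distribution (Schott 1984; Guggenberger, Kleibergen, Mavroeidis, and Chen 2012). Outside that setting, Wald tests of rank can overreject (Chen and Fang 2019), and so can likelihood ratio tests at singular points of a hypothesis (Drton 2009). The general bound of Andrews and Mikusheva (2016) enlarges the critical value according to the maximal curvature of the hypothesis, which here is unbounded. We know of no result that justifies the usual degrees of freedom when several covariance matrices share an unknown and weakly determined subspace.

We obtain such a result from a feature of Schott's formulation. To accommodate nonnormal predictors, he let each slice have its own variance $\tau_i$ in the irrelevant directions. Section 2 shows that with these parameters the null hypothesis is exactly a statement of rotational symmetry. Section 3 proves a chi-squared bound for every hypothesis of symmetry under a compact group and applies it to minimum chi-squared tests of dimensionality. Section 4 shows that the conclusion fails for two of the Wald statistics. It also fails for the minimum chi-squared statistic if the $\tau_i$ are fixed at 1, even when that is their true value. Proofs are in the Appendix.

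## 2. DIMENSIONALITY MATRICES AND SYMMETRY

Suppose that $x$ is elliptically symmetric, with mean $\mu$ and nonsingular covariance matrix $\Sigma$, and that $y$ is continuous. Cut the range of $y$ into $h\ge2$ slices of equal probability, and call the index of the slice containing $y$ its *label*. Let $\mu_i$ and $\Omega_i$ be the mean and covariance matrix of $x$ in slice $i$, let $\Omega=\sum\Omega_i/h$, and put

$$a_i=\Omega^{-1/2}(\mu_i-\mu),\qquad A_i=\Omega^{-1/2}\Omega_i\Omega^{-1/2}-I.$$

Fix $m$ with $1\le m\le p-2$ and write $q=p-m$. If (1) holds with $k\le m$, then there are an $m$-dimensional subspace $S$ and scalars $\tau_i$ such that

$$Qa_i=0,\qquad A_iQ=(\tau_i-1)Q\qquad(i=1,\ldots,h),\tag{2}$$

where $Q$ is the projection matrix of $S^\perp$ (Schott 1994, eq. 4). The dimensionality matrices are

$$W_1=\frac1h\sum a_ia_i',\qquad W_2=\frac1h\sum\{A_i-(\tau_i-1)I\}^2,\qquad W_3=W_1+W_2,$$

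and $k_j$ denotes the rank of $W_j$.

Let $\theta$ be the array $(a_i)$ when $j=1$, the array $(A_i)$ when $j=2$, and the pair of arrays when $j=3$. It lies in the space $E_j$ of such arrays that sum to zero over $i$. An orthogonal matrix $g$ acts on $E_j$ by $a_i\mapsto ga_i$ and $A_i\mapsto gA_ig'$.

Let $O(S^\perp)$ be the group of orthogonal matrices that fix every vector of $S$, and let $F_j(S)$ be the subspace of $E_j$ fixed by this group. Then $F_j(S)$ consists precisely of the arrays that satisfy the relevant part of (2) for some $\tau_i$. The null set is

$$M_{j,m}=\bigcup_{\dim S=m}F_j(S).$$

Counting the restrictions in (2) and subtracting $mq$ for the choice of $S$ gives the degrees of freedom

$$d_1=q(h-1-m),\qquad d_2=(h-1)\{mq+q(q+1)/2-1\}-mq,\qquad d_3=d_2+(h-1)q.$$

Whenever $j=1$ we assume that $m\le h-2$.

The set $M_{j,m}$ is a closed cone. It has singularities among the arrays that need fewer than $m$ directions, and a weak direction places $\theta$ near such an array. No linear approximation is then available.

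## 3. DETERMINING THE DIMENSION WITH WEAK DIRECTIONS

We begin with an exact result. Let $G$ be a compact group of orthogonal transformations of a Euclidean space $E$, with Lie algebra $\mathfrak g$. Let $H$ be a subgroup of $G$, and let $F$ be the subspace fixed by $H$. Put

$$M=\{gs:g\in G,\ s\in F\},\qquad D(x)=\min_{c\in M}|x-c|^2.$$

Write $\chi^2_d(\lambda)$ for a chi-squared variable with noncentrality $\lambda$.

**Theorem 1.** Let $d$ be a positive integer such that $d\ge\dim E-\dim(F+\mathfrak gs)$ for some $s\in F$. If $X\sim N(\theta,I)$ on $E$, then for every $\theta\in E$ and $c>0$,

$$\Pr\{D(X)>c\}\le\Pr\{\chi^2_d(D(\theta))>c\}.$$

In particular, $D(X)$ is stochastically at most $\chi^2_d$ at every $\theta\in M$, including the singular points.

The smallest value of $\dim E-\dim(F+\mathfrak gs)$ is the codimension of $M$. Besides the sets $M_{j,m}$, the theorem covers the following cases.

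- For rectangular matrices of bounded rank, it gives the classical bound.
- With $H$ the group of sign changes, $M$ is the set of $h$ symmetric matrices having common principal components. Here $d=(h-1)p(p-1)/2$, however close their latent roots may be.
- With $G$ a product of orthogonal groups, $M$ is the set of multiway arrays of bounded multilinear rank.

The reason for the inequality is that symmetry forces the mean curvature of $M$ to vanish. That principle goes back to Hsiang and Lawson (1971), and Kozhasov (2021) treated some sets of matrices. We combine it with a comparison between the distance to a submanifold and a Bessel process, an idea available for smooth submanifolds (Heintze and Karcher 1978; Thompson 2016). Klartag (2018) proved an inequality of the same form for complex-analytic sets. Our proof is direct, and much of it is devoted to the singular points.

We now construct the tests. Order $nh$ independent observations by $y$, divide them into $h$ slices of $n$, and let $\hat\theta$ be the sample version of $\theta$. For a standardized observation $w=\Omega^{-1/2}(x-\mu)$ in slice $l$, put $e=w-a_l$ and $U=ee'-I-A_l$. Its contributions to the first-order expansions of $\hat a_i$ and $\hat A_i$ are

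$$(\delta_{il}-h^{-1})e-\frac{Ua_i}{2h},\qquad(\delta_{il}-h^{-1})U-\frac{UA_i+A_iU}{2h}.\tag{3}$$

Let $V$ be the sum over $l$ of the covariance operators of (3), regarded as a random element of $E_j$. Let $\hat V$ be the same quantity computed from the standardized sample. Following the minimum chi-squared approach of Cragg and Donald (1997) and Cook and Ni (2005), define

$$T_{j,m}=n\min_{c\in M_{j,m}}(\hat\theta-c)'\hat V^{-1}(\hat\theta-c).$$

This statistic is unchanged by nonsingular affine transformations of $x$.

To describe weak directions, we let the sample of size $nh$ come from a distribution $P_n$, with $p$, $h$, and $m$ fixed. Call $P_n$ a *null sequence* if the following conditions hold.

1. Under each $P_n$, $x$ is elliptically symmetric with nonsingular covariance matrix, $y$ is continuous, and (1) holds with $k\le m$.
2. The moments $E|x|^{4+\eta}$ are bounded for some $\eta>0$.
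3. The joint distribution of $x$ and the label converges weakly to a limit $P$ under which $x$ has an everywhere positive density.

Because of this density, there is a smallest subspace $S_0$ through which the label probabilities under $P$ depend on the standardized predictors. We say that $W_j$ *covers* $P$ if its rank under $P$ is $\dim S_0$. This is the customary coverage condition, but it is imposed only on the limit. The remaining $m-\dim S_0$ directions may fade at different and arbitrary rates. The condition is automatic if the label is independent of $x$ in the limit.

**Theorem 2.** Let $j\in\{1,2,3\}$, and let $P_n$ be a null sequence whose limit is covered by $W_j$.

(a) For every $c>0$, $\limsup\Pr(T_{j,m}>c)\le\Pr(\chi^2_{d_j}>c)$.

(b) If also $\dim S_0=m$ and $2m<p$, then $T_{j,m}$ converges in distribution to $\chi^2_{d_j}$.

Thus the ordinary critical value needs no enlargement, and for $2m<p$ it cannot be reduced. Part (a) also holds if, in measuring the distance to $F_j(S)$, we replace $\hat V$ by its average over $O(S^\perp)$. The number of covariance parameters to be estimated is then bounded as $p$ grows.

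Applying (a) to convergent subsequences gives a uniform statement.

**Corollary 1.** Let $\mathcal P$ be a family satisfying conditions 1 and 2. Suppose that its joint distributions of $x$ and the label form a weakly compact set, and that each has a positive predictor density and is covered by $W_j$. If $c_\alpha$ is the upper $\alpha$ point of $\chi^2_{d_j}$, then

$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \Pr(T_{j,m}>c_\alpha)\le\alpha.$$

The same bound holds for the probability that sequential testing selects a dimension above $m$. No lower bound on the nonzero latent roots is involved, and the combined test needs no preliminary choice of $k_2$.

The tests are consistent against a fixed elliptical model with $k<p$, a density, and finite fourth moments, provided that $m<k_j<p-m$. Indeed, if $\theta$ belonged to some $F_j(S)$, then $S^\perp$ would meet the null space of $W_j$. The scalars in (2) would then be the true $\tau_i$, and we would have $k_j\le m$.

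Theorem 2 does not address a direction that remains important for the label while fading from the moments. We do not know whether $T_{j,m}$ is conservative in that case, but a randomized version is. Let $\hat\lambda$ be the largest root of $\hat V$, let $\zeta$ be an independent standard normal vector in $E_j$, and put

$$\tilde\theta=\hat\theta+n^{-1/2}(\hat\lambda I-\hat V)^{1/2}\zeta,\qquad \tilde T_{j,m}=n\hat\lambda^{-1}\min_{c\in M_{j,m}}|\tilde\theta-c|^2.$$

**Corollary 2.** The bound in Theorem 2(a) holds for $\tilde T_{j,m}$ along every null sequence, without the coverage condition.

## 4. TESTS THAT ARE NOT CONSERVATIVE

Let $T^{(1)}_{1,m}$ and $T^{(2)}_{2,m}$ be the Wald statistics in Corollary 1 and Theorem 1 of Schott (1994). They are referred to chi-squared distributions with $d_1$ and $(h-1)\{q(q+1)/2-1\}$ degrees of freedom. Let $T^0_m$ be $T_{2,m}$ with the minimization restricted to $\tau_i=1$, as is natural for normal predictors. It is referred to $d_2+h-1$ degrees of freedom.

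**Theorem 3.** Fix a nominal level $\alpha\in(0,1)$ and a number $\rho<1$. In each of the following cases there is a null sequence along which the lower limit of the rejection probability is at least $\rho$.

(a) The test uses $T^{(1)}_{1,2}$, the predictors are multivariate $t$ with any given $\nu>4$ degrees of freedom, $h=4$, and $p$ is sufficiently large.

(b) The test uses $T^{(2)}_{2,2}$, the predictors are normal, $p\ge4$ is given, and $h$ is even and sufficiently large.

(c) The test uses $T^0_m$, the predictors are normal, $h=2$, $q\ge2$ is given, and $m$ is sufficiently large.

With $j=1$ in (a) and $j=2$ in (b) and (c), every member of the sequence has $k_j=k=m$, and the limit is covered by $W_j$.

Theorem 2 therefore applies to all three sequences. In (a) and (b), the latent vectors are taken from an unweighted matrix. They follow a noisy contrast and leave the weak direction among those being tested. In (c), the weak directions push all the small latent roots to one side, a shift that a free $\tau_i$ would absorb.

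The examples require large $p$, $h$, or $m$, so they do not conflict with Schott's simulations. We make no claim about finite-sample accuracy or relative power. In particular, $d_2$ exceeds his degrees of freedom by $(h-2)mq$, because $T_{2,m}$ also tests the off-diagonal blocks in (2).

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

The function $D(x)-|x|^2$ is a minimum of affine functions and so is concave. We use two facts about concave functions (Evans and Gariepy 1992, secs. 6.3–6.4). They have second-order Taylor expansions almost everywhere. Their distributional Hessian is the pointwise Hessian plus a nonpositive singular measure.

Let $x$ be a point at which $D$ has such an expansion, with Hessian $2B$. Concavity gives $B\le I$. We will show that

$$\operatorname{tr}B\le d.\tag{A.1}$$

Because $D$ is $G$-invariant, we may assume that a nearest point $f$ of $M$ lies in $F$. Then $x-f$ is orthogonal to $F$. If $c(t)$ is a smooth curve in $M$ with $c(0)=f$ and $c'(0)=v$, then

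$$D(x+tv)\le|x+tv-c(t)|^2=D(x)-t^2\langle x-f,c''(0)\rangle+o(t^2).$$

Adding the inequalities for $t$ and $-t$ gives

$$\langle v,Bv\rangle\le-\langle x-f,c''(0)\rangle.\tag{A.2}$$

Let $K\supset H$ be the stabilizer of $f$, with Lie algebra $\mathfrak k$. Let $\mathfrak l$ be the orthogonal complement of $\mathfrak k$ in $\mathfrak g$ for the trace inner product. It is invariant under conjugation by $K$, and $\xi\mapsto\xi f$ maps it bijectively onto $\mathfrak gf$. Put

$$N=(\mathfrak gf)^\perp,\qquad F_0=F\cap N,\qquad L=\operatorname{span}(KF_0)\subset N.$$

*The trace on $\mathfrak gf$.* Choose $\xi_a\in\mathfrak l$ so that the vectors $\xi_af$ form an orthonormal basis of $\mathfrak gf$. Conjugation by an element of $K$ transforms the $\xi_a$ by an orthogonal matrix, so $\sum\xi_a^2$ commutes with $K$. Hence $\sum\xi_a^2f\in F$. Applying (A.2) to the curves $e^{t\xi_a}f$ gives

$$\sum_a\langle\xi_af,B\xi_af\rangle\le-\Big\langle x-f,\sum_a\xi_a^2f\Big\rangle=0.$$

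*The trace on $L$.* If $v\in KF_0$, then the line $f+tv$ lies in $M$, and (A.2) gives $\langle v,Bv\rangle\le0$. Let $\Pi$ be the projection onto $F_0$, and let $C$ be the Haar average of $g\Pi g^{-1}$ over $K$. The operator $C$ is positive definite on $L$ and commutes with $K$. Thus $C^{-1/2}$, taken on $L$, preserves $L\cap F=F_0$.

Let $g$ be uniform on $K$, and let $\zeta$ be an independent standard normal vector in $F_0$. The vector $v=gC^{-1/2}\zeta=C^{-1/2}g\zeta$ lies in $KF_0$ and has identity covariance on $L$. The trace of $B$ on $L$ is therefore $E\langle v,Bv\rangle\le0$.

*The dimension count.* Since $B\le I$ on the remaining directions, we have $\operatorname{tr}B\le\dim E-\dim\mathfrak l-\dim L$. For (A.1) it suffices to prove that

$$\dim(F+\mathfrak gs)\le\dim\mathfrak l+\dim L\qquad(s\in F).\tag{A.3}$$

The left side attains its maximum off the zero set of a nonzero polynomial, so we need only consider $s$ near $f$.

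Let $\mathfrak l_0$ consist of the elements of $\mathfrak l$ that commute with $H$. Taking $H$-fixed vectors in $E=\mathfrak lf\oplus N$ gives $F=\mathfrak l_0f\oplus F_0$. Also $f\in F_0$, because the elements of $\mathfrak g$ are skew-symmetric. By the inverse function theorem, each $s\in F$ near $f$ equals $e^\xi s_0$, with $\xi\in\mathfrak l_0$ and with $s_0\in F_0$ near $f$.

Because $e^\xi$ preserves $F$, we have $F+\mathfrak gs=e^\xi(F+\mathfrak gs_0)$. By continuity, $F=\mathfrak l_0s_0+F_0$. Consequently

$$F+\mathfrak gs_0\subset\mathfrak ls_0+\mathfrak ks_0+F_0\subset\mathfrak ls_0+L.$$

This proves (A.3) and hence (A.1).

*The comparison.* We now have $\Delta D\le2d$ as distributions, and $|\nabla D|^2=4D$ almost everywhere. By truncation and smoothing,

$$-\int\nabla D\cdot\nabla\psi\le2d\int\psi\tag{A.4}$$

for every nonnegative locally Lipschitz $\psi$ that, with its gradient, decays at a Gaussian rate.

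Let $\phi$ be smooth and nondecreasing, with compactly supported derivative. For $\zeta_d$ standard normal in $\mathbb R^d$ and $|a|^2=\lambda$, put $u(t,\lambda)=E\phi(|a+t^{1/2}\zeta_d|^2)$. The heat equation gives

$$u_t=d\,u_\lambda+2\lambda u_{\lambda\lambda}.$$

The usual identity for noncentral chi-squared distributions gives $u_\lambda=E\phi'(|a+t^{1/2}\zeta_{d+2}|^2)$. Thus $u_\lambda\ge0$, and $u_\lambda$ and $u_{\lambda\lambda}$ are bounded.

Let $\gamma_t$ be the $N(\theta,tI)$ density, and put $J(t)=\int u(1-t,D(x))\gamma_t(x)\,dx$. For $0<t<1$, integration by parts and (A.4) yield

$$\begin{aligned}J'(t)&=-\int u_t\gamma_t-\frac12\int\nabla D\cdot\nabla(u_\lambda\gamma_t)+\frac12\int u_{\lambda\lambda}|\nabla D|^2\gamma_t\\&\le\int(-u_t+d\,u_\lambda+2Du_{\lambda\lambda})\gamma_t=0.\end{aligned}$$

Letting $t$ tend to 1 and to 0 gives $E\phi(D(X))\le E\phi\{\chi^2_d(D(\theta))\}$. Approximating the indicator of $(c,\infty)$ by such functions $\phi$ completes the proof.

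### A.2 Reduction of a Null Sequence

It is enough to prove Theorem 2 along a further subsequence of any given subsequence. By affine invariance, we may take the predictor $z$ to be spherical under $P_n$, with $y$ depending on it only through its projection $u$ on a fixed $m$-dimensional subspace $S$. Along a subsequence, the rotations used for this purpose converge.

*The limit has $S_0\subset S$.* Let $\pi_{ni}(u)$ be the label probabilities. Pass to a subsequence along which $\pi_{ni}\to\pi_i$ weak-star in $L^\infty(S)$. Let $\sigma_r$ be the uniform distribution on the sphere of radius $r$. For bounded continuous $\phi$, the image of $\phi\,d\sigma_r$ on $S$ has a density $\phi_r$. By Scheffé's theorem and dominated convergence, $r\mapsto\phi_r$ is continuous from $(0,\infty)$ into $L^1(S)$.

The bounded functions $r\mapsto\int\pi_{ni}\phi_r$ are therefore equicontinuous, and they converge locally uniformly to $\int\pi_i\phi_r$. The radial distributions converge weakly to one with no atom at 0. Hence $E_n\{\pi_{ni}(u)\phi(z)\}\to E\{\pi_i(u)\phi(z)\}$. Thus the $\pi_i(u)$ are the label probabilities under $P$, and $S_0\subset S$.

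Put $R=S_0^\perp$, $K=O(R)$, and $H=O(S^\perp)\subset K$. The conditional distributions of $z$ given $y$ under $P_n$ are $H$-invariant, and the limiting slice distributions are $K$-invariant. The limiting $\Omega$ commutes with $K$, so a fixed linear transformation makes it $I$ without disturbing either property.

*The sample slices.* We may take $y$ to be uniform on $(0,1)$. Condition on the $h-1$ order statistics at which the sample is cut, which equal $i/h+O_p(n^{-1/2})$. The other observations form independent random samples from the conditional distributions between the cuts. These distributions are $H$-invariant, have bounded moments of order $4+\eta$, and converge to the limiting slice distributions. Since the largest $|z|$ is $o_p(n^{1/4})$, the observations at the cuts alter $\hat\theta$ by $o_p(n^{-1/2})$ and $\hat V$ by $o_p(1)$.

Let $\theta_n$ be the array computed from these conditional distributions, and let $\theta$ and $V$ refer to $P$. By Lyapunov's theorem and the delta method, conditionally on the cuts and apart from $o_p(1)$ terms,

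$$\theta_n\in F_j(S),\qquad\theta_n\to\theta,\qquad n^{1/2}(\hat\theta-\theta_n)\Rightarrow N(0,V),\qquad\hat V\to V.\tag{A.5}$$

Both $\theta$ and $V$ are $K$-invariant. Because $P$ has a density, $(e,U)$ has nonsingular covariance in each slice. The linear map defined by summing (3) over $l$ is the identity on arrays that sum to zero. Hence $V$ is nonsingular on $E_j$.

### A.3 Proof of Theorem 2 and Corollary 2

Write $E=E_j$, $F=F_j(S)$, and $k_0=\dim S_0$. Give $E$ the inner product defined by $V^{-1}$, for which $K$ acts orthogonally. We first remove the strong directions by the usual slice construction for group actions.

Let $\mathfrak l$ now denote the matrices $\xi=C-C'$, where $C$ maps $S_0$ into $R$ and vanishes on $R$. With $\tilde A_i=A_i-(\tau_i-1)I$, the action of $\xi$ on $\theta$ sends

$$a_i\mapsto Ca_i,\qquad A_i\mapsto C\tilde A_i+\tilde A_iC'.$$

Thus $\xi\theta=0$ implies $CW_j=0$, and coverage gives $C=0$. Put $N=(\mathfrak l\theta)^\perp$ and $F_0=F\cap N$. The map

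$$\Psi(\xi,s)=e^\xi(\theta+s),\qquad(\xi,s)\in\mathfrak l\times N,$$

is then a diffeomorphism near the origin, and it commutes with the action of $K$.

Write $\theta_n=\Psi(\xi_n,s_n)$ and $\hat\theta=\Psi(\hat\xi,\hat s)$. Since $H$ fixes $\theta_n$, uniqueness of the coordinates gives $s_n\in F_0$. By (A.5), $Z_n=n^{1/2}(\hat s-s_n)$ converges to a standard normal vector in $N$.

Let $\tilde s$ be a point of the cone $KF_0$ nearest to $\hat s$. Then $\Psi(\hat\xi,\tilde s)\in M_{j,m}$, and its difference from $\hat\theta$ is $e^{\hat\xi}(\tilde s-\hat s)$. Since $\hat\xi\to0$ and $\hat V\to V$,

$$T_{j,m}^{1/2}\le\{1+o_p(1)\}\operatorname{dist}(n^{1/2}s_n+Z_n,\ KF_0).\tag{A.6}$$

The distance is a 1-Lipschitz function of $Z_n$, whatever the size of $n^{1/2}s_n$. Weak convergence is uniform over bounded Lipschitz functions, so we may replace $Z_n$ by its normal limit. Theorem 1, applied to $K$ and $H$ acting on $N$, then proves (a), provided that $d_j$ is admissible in that theorem.

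To check this, note that $\mathfrak l\theta$ is a sum of $k_0$ copies of the representation $R$. Therefore

$$\dim N-\dim F_0=\dim E-\dim F-k_0q=d_j+(m-k_0)q.$$

We need $s\in F_0$ such that $\mathfrak ks$ has dimension $(m-k_0)q$ modulo $F_0$.

For $j=2$ or 3, take the array with $A_1=-A_2=Q$ and all other entries zero. The element of $K$ equal to $-I$ on $R$ fixes this array and negates $\mathfrak l\theta$, so the array lies in $N$. For $j=1$, the space $N$ contains $h-1-k_0\ge m-k_0$ copies of $R$, and we choose $s$ with components in these copies that span $R\cap S$. In either case, the rotations mixing $R\cap S$ with $S^\perp$ supply the required $(m-k_0)q$ dimensions. This proves (a).

The point $\Psi(\hat\xi,\tilde s)$ belongs to some $F_j(\tilde S)$ whose group $O(\tilde S^\perp)$ is within $o_p(1)$ of a subgroup of $K$. The average of $\hat V$ over that group also tends to $V$. Hence (A.6) holds for the averaged version of the statistic as well.

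For (b), we have $S=S_0$ and $F_0=F$. Suppose that $\theta\in F_j(S')$. Since $2m<p$, the spaces $S'^\perp$ and $R$ have a nonzero common vector. The scalars in (2) then agree, so $S'^\perp$ lies in the null space of $W_j$, and $S'=S$. By compactness, points of $M_{j,m}$ near $\theta$ arise only from subspaces near $S$. Thus $M_{j,m}$ coincides near $\theta$ with $\Psi(\mathfrak l\times F)$, a smooth manifold of codimension $d_j$ that contains $\theta_n$. Linearization in (A.5) gives (b).

For Corollary 2, observe that Section A.2 did not use coverage. The vector $(n/\hat\lambda)^{1/2}(\tilde\theta-\theta_n)$ is asymptotically standard normal for the ordinary inner product on $E$. Apply Theorem 1 with $G=O(p)$, using the preceding Lipschitz argument and the dimension count with $k_0=0$.

### A.4 Proof of Theorem 3

In each example we specify equally likely labels, and we let $y$ be the label plus an independent uniform variable on $(0,1)$. Cutting at sample quantiles mixes each slice with an $O_p(n^{-1/2})$ fraction of its neighbors. This changes the displayed signals, which are of order $n^{-1/2}$, by only $O_p(n^{-1})$.

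We use an elementary perturbation fact (compare Eaton and Tyler 1994). Consider symmetric matrices

$$\begin{pmatrix}c_n&n^{-1/2}g_n'\\n^{-1/2}g_n&n^{-1}L_n\end{pmatrix},$$

where $c_n\to c>0$, $g_n$ is bounded, and $L_n-g_ng_n'/c_n\to L$. Call $L$ the *reduced matrix*. Apart from the largest root, the roots multiplied by $n$ tend to those of $L$. Their latent vectors have first coordinate $O(n^{-1/2})$, and the eigenprojections of separated groups of roots tend to those of $L$. This follows by eliminating the first coordinate from the latent vector equation.

**Part (a).** Let $x$ be multivariate $t$, scaled to have covariance matrix $I$, and let $J_1,\ldots,J_4$ be the quartile intervals of $x_1$. The means of $x_1$ on these intervals form a vector $b=(-b_1,-b_2,b_2,b_1)'$ with $b_1>b_2>0$. Take unit contrasts

$$c_1\propto(1,-1,-1,1)',\qquad c_2\propto(b_2,-b_1,b_1,-b_2)',$$

which are orthogonal to $b$ and to each other. Give label $i$ the probability

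$$\tfrac18+\tfrac12\,1(x_1\in J_i)+\epsilon n^{-1/2}c_{2i}\operatorname{sign}(x_2).$$

Then $k_1=k=2$, and the limit has one direction, covered by $W_1$.

Since $E(x_2^2\mid x_1)=(\nu-2+x_1^2)/(\nu-1)$, the limiting scale factors satisfy $\tau_1=\tau_4>\tau_2=\tau_3$. Their average is 1. With $D_\tau=\operatorname{diag}(\tau_i)$, it follows that

$$(c_1,c_2)'D_\tau(c_1,c_2)=\operatorname{diag}(1,\gamma),$$

where $0<\gamma<1$ and $\gamma$ does not depend on $p$.

Put $\hat M=(\hat a_1,\ldots,\hat a_4)$. For $h=4$ and $m=2$, Schott's statistic, with its normalizing factor $n$, reduces to

$$n\hat\sigma_3^2/(\hat v'\hat D_\tau\hat v),$$

where $\hat\sigma_3$ is the third singular value of $\hat M$ and $\hat v$ is its right singular vector. His $\hat\tau_i$ are consistent, because the projection used to compute them asymptotically annihilates the first coordinate vector.

Let $r=p-1$. In the basis $b/|b|,c_1,c_2$ of the contrasts, the reduced matrix of $\hat M'\hat M$ is $Y'Y$. Here $Y$ is $r\times2$, with independent normal rows having covariance matrix $\operatorname{diag}(1,\gamma)$. Its only nonzero mean is $EY_{12}=\delta=4\epsilon E|x_2|$. The statistic therefore converges in distribution to

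$$T_\infty=\lambda_{\min}(Y'Y)\big/\{v'\operatorname{diag}(1,\gamma)v\},$$

where $v$ is the corresponding unit latent vector.

Choose $\delta^2=r(1-\gamma)/2$ and let $r\to\infty$. Then $Y'Y/r\to\operatorname{diag}\{1,(1+\gamma)/2\}$ in probability, and so

$$T_\infty/r\to(1+\gamma)/(2\gamma)>1.$$

The critical value, on $r-1$ degrees of freedom, is $r+O(r^{1/2})$. This proves (a).

**Part (b).** Let $x\sim N(0,I)$, and begin with the label given by the $h$ quantile intervals of $x_1$. If $|x_2|$ exceeds its median, change an odd label $2l-1$ to $2l$ with probability $\epsilon n^{-1/2}$. If it does not, change an even label $2l$ to $2l-1$ with the same probability. The labels remain equally likely. The variance of $x_2$ in slice $i$ is $1+(-1)^i\delta n^{-1/2}$, with $\delta$ proportional to $\epsilon$. We take $\delta=h^{-1/8}$.

Let $\sigma_i^2$ be the variance of $x_1$ in its $i$th interval, and put $\omega_i=h\sigma_i^2/\sum\sigma_l^2$. The conditional density on the first interval is $O\{(\log h)^{1/2}\}$, so $\sigma_1^2\ge c/\log h$ for a constant $c>0$. For $2\le i\le h/2$, the $i$th interval has length at most $(\pi/2)^{1/2}/(i-1)$. Also $\sigma_1^2=\sigma_h^2\le1$. Thus $\sum\sigma_i^2$ is bounded, and

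$$\omega_1=\omega_h\ge c'h/\log h.\tag{A.7}$$

For large $h$, therefore, $k_2=k=2$ and the limit is covered by $W_2$.

Rescale $x_1$ so that the limiting $\Omega$ is $I$, and put $r=p-1$. Multiplied by $n^{1/2}$, the lower $r\times r$ block of $\hat A_i$ and its off-diagonal column converge jointly to

$$X_i=U_i-\bar U+(-1)^i\delta ee',\qquad b_i-\tfrac12(\omega_i+1)\bar b.$$

Here $e$ is the coordinate vector of $x_2$ and $b_i\sim N(0,\omega_iI_r)$. Each $U_i$ is a symmetric normal matrix whose independent entries have variance 2 on the diagonal and 1 off it. All the $b_i$ and $U_i$ are independent.

Let $\Pi$ project orthogonally to $(1,\ldots,1)'$ and $(\omega_1,\ldots,\omega_h)'$, and put $\Xi=(b_1,\ldots,b_h)\Pi(b_1,\ldots,b_h)'$. Schott estimates the $\tau_i$ from the preliminary matrix $\hat W_2^*=\sum\hat A_i^2/h$. The reduced matrices of $h\hat W_2^*$ and $h\hat W_2$ are

$$L^*=\Xi+\sum X_i^2,\qquad L=\Xi+\sum(X_i-t_iI)^2,$$

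where $t_i=\operatorname{tr}\{(I-v_*v_*')X_i\}/q$ and $v_*$ is the leading latent vector of $L^*$. His weight matrix $\hat G_*^+$ tends to the centering matrix. Consequently, wherever the leading roots of $L^*$ and $L$ are simple, the statistic has the limit

$$T_\infty=\frac12\sum\|\Gamma'X_i\Gamma-t_iI\|^2\ge\frac12\sum\|(\Gamma'X_i\Gamma)^\circ\|^2.\tag{A.8}$$

Here the norm is the Frobenius norm and $^\circ$ denotes the traceless part. The $q$ orthonormal columns of $\Gamma$ span the complement of the leading latent vector $v$ of $L$.

Now let $h\to\infty$. The contrast between slices 1 and $h$ lies in the range of $\Pi$ and is a latent vector of $\operatorname{diag}(\omega_i)$. Hence $\Xi=\omega_1\zeta\zeta'+\Xi_0$, with $\zeta$ standard normal and independent of $\Xi_0$. If $v_0$ is a leading latent vector of $\Xi_0$, interlacing gives

$$\lambda_1(\Xi)-\lambda_2(\Xi)\ge\omega_1(v_0'\zeta)^2.$$

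By (A.7), this gap divided by $h^{3/4}$ tends to infinity in probability. By rotational invariance, the leading latent vector of $\Xi$ is uniformly distributed, up to sign.

The central limit theorem gives

$$\sum X_i\otimes X_i=hE(U_1\otimes U_1)+h^{3/4}ee'\otimes ee'+O_p(h^{1/2}).\tag{A.9}$$

We have $EU_1^2=(r+1)I$ and $E\{\operatorname{tr}(CU_1)U_1\}=2C$ for symmetric $C$. Apart from multiples of $I$, it follows that

$$L^*=\Xi+O_p(h^{3/4}),\qquad L=L^*+(4h/q)v_*v_*'+O_p(h^{3/4}).$$

Thus both leading roots are simple with probability tending to 1, and $v_*$ and $v$ are within $o_p(1)$ of the leading latent vector of $\Xi$. Substituting (A.9) in (A.8) gives

$$T_\infty\ge h\{q(q+1)/2-1\}+\tfrac12h^{3/4}(1-q^{-1})\{1-(e'v)^2\}^2+O_p(h^{1/2}).$$

The factor $1-(e'v)^2$ is bounded away from 0 in probability, while the critical value is $h\{q(q+1)/2-1\}+O(h^{1/2})$. This proves (b).

**Part (c).** Let $x\sim N(0,I)$, and let $u$ contain its first $m$ coordinates. Give label 1 the probability $\frac12\pm\epsilon n^{-1/2}$, according as $|u|^2$ is above or below its median. Then $k_2=k=m$, and the label is independent of $x$ in the limit. For a suitable $\epsilon$,

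$$n^{1/2}\hat A_1\Rightarrow X=4p^{1/2}\operatorname{diag}(I_m,0)+Z,$$

where $Z$ is standard normal for the Frobenius inner product on symmetric matrices. The statistic $T_m^0$ tends to the squared distance from $X$ to the symmetric matrices of rank at most $m$. This is the sum of the $q$ smallest squared roots of $X$.

Let $m\to\infty$ with $q$ fixed. With probability tending to 1, the spectral norm of $Z$ is at most $2p^{1/2}$ (Davidson and Szarek 2001). Partitioning $X$ after row and column $m$, we then have

$$2p^{1/2}I\le X_{11}\le6p^{1/2}I.$$

Also $X_{21}X_{12}/p\to I/2$ and $X_{22}=O_p(1)$. Uniformly for $|\lambda|\le p^{1/2}/20$, therefore,

$$X_{22}-\lambda I-X_{21}(X_{11}-\lambda I)^{-1}X_{12}\le p^{1/2}\Big\{\frac1{20}-\frac1{12.1}+o_p(1)\Big\}I.$$

The right side is negative definite with probability tending to 1, so $X$ has no root in this interval. The limiting statistic is then at least $p/400$, whereas its $q(q+1)/2$ degrees of freedom are fixed. This proves (c).
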